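\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\bk}{\mathbf k}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}
\title{\bf Chiral random matrix models with complex eigenvalues:\\
the solution for a real flavor parameter and Painlev\'e V}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the chiral ensemble whose squared complex eigenvalues $u$ have the
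weight $|u|^aK_\nu(2|u|)e^{2\tau\re u}$, for fixed real $a>-1$ and
$|\nu|<a+2$. The case $\nu=\frac12$ is the model of Akemann, hep-th/0204246,
and the family also contains Osborn's model with a real number of massless
phase quenched flavors. We find the orthogonal polynomials at finite $N$. At
weak non-Hermiticity we prove that all correlation functions at the origin
converge, and we express the limit through one uniquely specified solution of
the fifth Painlev\'e equation. The Bessel kernel originally given for
$\nu=\frac12$ is the true limit only when $a=\pm\frac12$. We also obtain the
partition function up to a factor $1+o(1)$, uniformly in $\tau\in[0,1)$, and
the weak limit of the elliptic Ginibre ensemble with a point charge
$|z|^{2\gamma}$ at the origin, for every $\gamma>-\frac12$.
\end{abstract}

\section{Introduction}\label{intro}

Random matrix models with complex eigenvalues go back to Ginibre \cite{Gin}.
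Their local correlations are most easily computed when the weight is
rotationally invariant, or when its orthogonal polynomials in the plane are
classical. The second situation gives access to the regime of weak
non-Hermiticity, found by Fyodorov, Khoruzhenko and Sommers \cite{FKS}, in
which the imaginary parts of the eigenvalues are comparable to their spacing.
In QCD a chemical potential makes the Dirac spectrum complex \cite{Steph}, and
one needs this regime at the origin of a model with chiral symmetry.

Akemann \cite{A02} proposed such a model, with an elliptic Gaussian weight
multiplied by $|z|^{2a+1}$, where $a>-1$ counts massless flavors and zero modes.
He gave a solution by Laguerre polynomials and derived Bessel kernels from it
at weak and strong non-Hermiticity. Osborn \cite{Osb} then found a two-matrix
model whose weight contains a Bessel function $K_\nu$. It is this weight that
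makes the Laguerre polynomials orthogonal, as proved in \cite{A05}. It is also
pointed out there (footnote 2) that the weight of \cite{A02} agrees with it only
asymptotically or for special parameters. These are $a=\pm\frac12$. Osborn's
kernel and its limits have since been studied in detail, see \cite{AB,BN}.

Further cases can be reached by inserting an integer number of pairs of
conjugate determinants into a solved model \cite{A01,AV,AOSV}. For the model of
\cite{A02} this covers half-integer $a$, and therefore none of the integer
values for which it was designed. For Osborn's model with the modulus of the
Dirac determinant inserted it covers an even number of flavors. For the elliptic
Ginibre ensemble with a point charge $|z|^{2\gamma}$ it covers integer $\gamma$.
Ameur and Byun \cite[Section 8]{AB} raise the problem of characterizing the weak
limit of the last ensemble for a general charge. At strong non-Hermiticity more
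is known, since a point charge of real strength in the bulk leads to a
Mittag-Leffler kernel for general potentials \cite{AKS}. At weak
non-Hermiticity we know of no published formula for the kernel of these models
outside the cases just listed.

Here we remove the integrality conditions. We work with two real parameters
$a>-1$ and $|\nu|<a+2$, where $\nu=\frac12$ gives the model of \cite{A02} and
$\nu=a$ that of \cite{Osb}. Our main result, Theorem \ref{thweak}, is that the
kernel at weak non-Hermiticity $\al$ has the form
\[
\int_0^{\al^2}dt\ g(t)\,\Phi(t,u_1)\,\Phi(t,u_2^*)\ ,
\]
where $g$ and $\Phi$ are obtained by explicit integrations and convergent series
from one solution $y(t)$ of Painlev\'e V. This solution is fixed by its
exponential decay at infinity. For $\nu=\pm a$ it reduces to a solution of a
Riccati equation, and $\Phi$ to a Bessel function. The same $y$ gives the
large-$N$ partition function uniformly in the degree of non-Hermiticity
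(Theorem \ref{thZ}) and answers the question of \cite{AB} for $\gamma>-\frac12$
(Corollary \ref{corGin}).

We use several known ideas. The discrete polynomials that we meet at finite $N$
were related to Painlev\'e VI by Filipuk and Van Assche \cite{FVA}. The limit from
the Meixner to the discrete Laguerre kernel is that of Borodin and Olshanski
\cite{BO}. We deform that kernel in the manner of Gelfand and Levitan \cite{GL}
and of Its, Izergin, Korepin and Slavnov \cite{IIKS}. Our derivation of
Painlev\'e V is modeled on the closed chains of Darboux transformations of
\cite{VS,Adler}. Toda and Painlev\'e equations have appeared before for moments
of determinants of non-Hermitian matrices \cite{SV,Kan,DS}. The proofs below rely
only on textbook facts about special functions, orthogonal polynomials and
trace ideals.

Section \ref{model} defines the model and Section \ref{OP} solves it at finite
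$N$. The weak limit is derived in Section \ref{weak}. Section \ref{strong}
treats the strong limit and the passage between the two. Section \ref{partition}
is devoted to the partition function, and Section \ref{con} concludes.

\section{The model}\label{model}

Throughout, $b$ and $c$ are fixed real numbers with
\begin{equation}\label{par}
b>-1,\qquad c>-1,\qquad a\equiv b+c>-1,\qquad \nu\equiv b-c .
\end{equation}
Equivalently, $a>-1$ and $|\nu|<a+2$. We abbreviate $\beta=a+1$ and note that
$4bc=a^2-\nu^2$. For $\tau\in[0,1)$ the partition function is
\begin{equation}\label{Z}
Z_N(\tau)=\frac1{N!}\int\prod_{j=1}^Nd^2u_j\,w_\tau(u_j)\ |\Delta_N(u)|^2,
\qquad
w_\tau(u)=\frac2\pi\,|u|^aK_\nu(2|u|)\,e^{2\tau\re u},
\end{equation}
where $\Delta_N$ is the Vandermonde determinant. Let $P_n$ be the orthonormal
polynomials of $w_\tau$. The $k$-point correlation functions, normalized to
$N!/(N-k)!$, are
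\begin{equation}\label{rho}
\prod_{l=1}^kw_0(u_l)\ \det_{1\le i,j\le k}\K_{N,\tau}(u_i,u_j),\qquad
\K_{N,\tau}(u_1,u_2)=e^{\tau(u_1+u_2^*)}\sum_{n<N}P_n(u_1)P_n(u_2)^* .
\end{equation}
The variable $u$ is already microscopic and will not be rescaled.

The model of \cite{A02} has a joint density proportional to
\begin{equation}\label{Ak}
|\Delta_N(z^2)|^2\prod_{j=1}^N|z_j|^{2a+1}
\exp\Big[-\frac{N}{1-\tau^2}\big(|z_j|^2-\tau\re z_j^2\big)\Big].
\end{equation}
Since $K_{1/2}(2r)=\frac12\sqrt{\pi/r}\,e^{-2r}$, the substitution
\begin{equation}\label{sub}
u=\frac{Nz^2}{2(1-\tau^2)}
\end{equation}
turns it into (\ref{Z}) with $\nu=\frac12$. The whole range $a>-1$ of
\cite{A02} is included in (\ref{par}). Osborn's weight \cite[eq.\ (10)]{Osb} at
topological charge $\nu$ becomes (\ref{Z}) with $a=\nu$, when $u$ is a suitable
multiple of $z^2$. Adding $N_f$ massless phase quenched flavors multiplies it by
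$|u|^{N_f}$, so that $a=\nu+N_f$ and $c=N_f/2$.

The Mellin transform of $K_\nu$ gives
\begin{equation}\label{om}
\int d^2u\ w_0(u)|u|^{2m}=m!^2\,\om_m,\qquad
\om_m=\frac{\Gamma(m+b+1)\Gamma(m+c+1)}{m!^2}.
\end{equation}
This already shows that Laguerre polynomials do not solve the model in general.
The mean of $u$ in the weight $w_\tau$ is $\tau(a+1+bc)+O(\tau^3)$, whereas
orthogonality of $L_1^a((1-\tau^2)u/\tau)$ to the constants requires the mean
$\tau(a+1)/(1-\tau^2)$. The two agree for small $\tau$ only if $bc=0$. (In the
argument of \cite{A02} the parameter of the generating function runs over a
curve, which does not suffice to compare coefficients in this parameter and its
conjugate separately.)

A superscript $0$ will refer to the Laguerre case $(b,c)=(a,0)$ with the same
$a$. Thus $\om^0_m=\Gamma(m+\beta)/m!$, and we put
\begin{equation}\label{sigma}
\sigma_m=\frac{\om_m}{\om_m^0}=\prod_{j>m}\Big(1+\frac{bc}{j(j+a)}\Big)^{-1},
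\qquad \ep_m=\sigma_m-1=-\frac{bc}{m+\beta}+O(m^{-2}).
\end{equation}
The product follows from the value of $\sigma_m/\sigma_{m-1}$ and from
$\sigma_m\to1$. The sequence $\sigma_m$ is monotone and starts at
$\sigma_0=\Gamma(b+1)\Gamma(c+1)/\Gamma(a+1)>0$. All $\ep_m$ have the sign of
$-bc$. We write $\sigma$ and $\ep$ for the corresponding diagonal operators on
$\ell^2=\ell^2(\{0,1,\ldots\})$. The operator $\ep$ is Hilbert--Schmidt.

\section{The solution at finite $N$}\label{OP}

Let $x=\tau^2\in(0,1)$. By (\ref{om}) and the rotational invariance of $w_0$,
\begin{equation}\label{iso}
\int d^2u\ w_0(u)\Big|\sum_{m\ge0}f(m)\frac{u^m}{m!}\Big|^2
=\sum_{m\ge0}\om_m|f(m)|^2 .
\end{equation}
For $bc=0$ this is the transform of Barut and Girardello \cite{BG}. The sequence
$f(m)=\tau^m\,m(m-1)\cdots(m-n+1)$ is mapped to $(\tau u)^ne^{\tau u}$. Hence, if
$p$ is a polynomial of degree $n$, then $\tau^mp(m)$ is mapped to $e^{\tau u}$
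times a polynomial of degree $n$, whose leading coefficient is $\tau^n$ times
that of $p$. Moreover $w_\tau=|e^{\tau u}|^2w_0$. Both $Z_N$ and the Hankel
determinant of a discrete weight are products of squared norms of monic
orthogonal polynomials. We have therefore proved the following.

\begin{theorem}\label{thN}
Assume (\ref{par}) and $0<\tau<1$. Let $p_n$ be the real orthonormal polynomials
of the weight $\om_mx^m$ on $m=0,1,2,\ldots$ Then the planar orthonormal
polynomials are
\begin{equation}\label{P}
P_n(u)=e^{-\tau u}\sum_{m\ge0}p_n(m)\frac{(\tau u)^m}{m!},
\end{equation}
and $Z_N(\tau)=x^{-N(N-1)/2}D_N$, where
\[
D_N=\det_{0\le i,j<N}\Big[(x\partial_x)^{i+j}\,\om_0\ {}_2F_1(b+1,c+1;1;x)\Big].
\]
\end{theorem}

The $p_n$ are the polynomials with hypergeometric weight of \cite{FVA}. Their
recurrence coefficients are expressed there through a solution of the
$\sigma$-form of Painlev\'e VI, a fact that we shall not need. For real
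$\la,\mu$ put
\[
k_{N,x}(\la,\mu)=x^{(\la+\mu)/2}\sum_{n<N}p_n(\la)p_n(\mu).
\]
Theorem \ref{thN} then gives all correlation functions (\ref{rho}) through
\begin{equation}\label{Kk}
\K_{N,\tau}(u_1,u_2)=\sum_{m,n\ge0}k_{N,x}(m,n)\frac{u_1^mu_2^{*n}}{m!\,n!}.
\end{equation}

We record two properties of this kernel. They involve the negative numbers
\[
\la_1=-1-b,\qquad \la_2=-1-c .
\]
Heine's formula for the Christoffel--Darboux kernel reads
\[
\sum_{n<N}p_n(\la)p_n(\mu)=\frac1{(N-1)!\,D_N}\sum_{m_1,\ldots,m_{N-1}\ge0}
\Delta_{N-1}(m)^2\prod_j(m_j-\la)(m_j-\mu)\,\om_{m_j}x^{m_j}.
\]
For $\la=\mu=0$ only terms with all $m_j\ge1$ contribute. We shift every $m_j$ by
one and use $(m+1)^2\om_{m+1}=(m-\la_1)(m-\la_2)\om_m$. The result is
\begin{equation}\label{shiftN}
k_{N,x}(\la_1,\la_2)=x^{-N-a/2}\,k_{N,x}(0,0).
\end{equation}
This identity will produce the Painlev\'e equation. Secondly, the zeros of $p_n$
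are positive, so $p_n(\la_1)p_n(0)\ge p_n(0)^2$. Thus
\begin{equation}\label{posN}
k_{N,x}(\la_1,0)\ \text{increases with $N$, and}\quad
k_{N,x}(\la_1,0)\ge k_{N,x}(0,0).
\end{equation}

In the Laguerre case the $p_n$ are multiples of the Meixner polynomials
$M_n(\la)={}_2F_1(-n,-\la;\beta;1-1/x)$. Their norms
\cite[Section 9.10]{KLS} give
\begin{gather}
k^0_{N,x}(\la,\mu)=x^{(\la+\mu)/2}\,\frac{(1-x)^\beta}{\Gamma(\beta)^2}
\sum_{n<N}\om^0_nx^nM_n(\la)M_n(\mu),\label{Meix}\\
Z_N^0(\tau)=(1-\tau^2)^{-N(N+a)}\prod_{n<N}n!\,\Gamma(n+a+1).\label{Z0}
\end{gather}

\section{The weak non-Hermiticity limit}\label{weak}

As in \cite{A02} we take
\begin{equation}\label{wl}
N\to\infty,\qquad N(1-\tau^2)\to s=\al^2<\infty .
\end{equation}
We first show that the kernel converges. We then study the limit as a function
of $s$, derive the Painlev\'e equation and fix its boundary conditions. The
result is collected in Section \ref{result}.

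\subsection{Convergence of the kernel}\label{conv}

For real $\la$ and $t>0$ let
\[
\psi_\la(t)=\frac{t^{a/2}e^{-t/2}}{\Gamma(\beta)}\,{}_1F_1(-\la;\beta;t),\qquad
k^0_s(\la,\mu)=\int_0^sdt\ \psi_\la\psi_\mu .
\]
Kummer's equation takes the form
\begin{equation}\label{Kum}
(t\psi_\la')'=(Q-\la)\psi_\la,\qquad Q(t)=\frac{a^2}{4t}-\frac{a+1}2+\frac t4 .
\end{equation}
Since $t(\psi_\la\psi_\mu'-\psi_\la'\psi_\mu)=O(t^\beta)$ at $t=0$, it implies
\begin{equation}\label{CD0}
(\la-\mu)k^0_s(\la,\mu)=s\,(\psi_\la\psi_\mu'-\psi_\la'\psi_\mu)(s).
\end{equation}
The Laguerre functions $\ell_m=\sqrt{\om^0_m}\,\psi_m$, $m\ge0$, are an
orthonormal basis of $L^2(0,\infty)$. By Fej\'er's formula
\cite[Theorem 8.22.1]{Sz} and $(L_m^a)'=-L_{m-1}^{a+1}$,
\begin{equation}\label{Fejer}
\ell_m(t)=O(m^{-1/4}),\qquad \ell_m'(t)=O(m^{1/4}),
\end{equation}
uniformly on compact subsets of $(0,\infty)$.

Consider the following spaces of real functions of $\la\in\mathbb R$:
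\[
B_{N,x}=\{x^{\la/2}p(\la):\deg p<N\},\qquad
B_s=\Big\{\int_0^sdt\ \phi(t)\psi_\la(t):\ \phi\in L^2(0,s)\Big\}.
\]
Let $B$ be either of them. The map $f\mapsto(\sqrt{\om^0_m}f(m))_{m\ge0}$ is
injective from $B$ onto a closed subspace of $\ell^2$; for $B_s$ this is
Parseval's identity. Let $\Pi$ be the orthogonal projection onto that subspace.
For the squared norm $\sum\om^0_mf(m)^2$ the reproducing kernel of $B$ is
$k^0=k^0_{N,x}$ or $k^0_s$, and
$\Pi_{mn}=\sqrt{\om_m^0\om^0_n}\,k^0(m,n)$. In particular $\Pi_s$ is
multiplication by the indicator of $(0,s)$, written in the basis $\ell_m$. It is
strongly continuous on $[0,\infty]$, with $\Pi_0=0$ and $\Pi_\infty=1$.

Let $k$ be the reproducing kernel of $B$ for the equivalent squared norm
$\sum\om_mf(m)^2$. For $B_{N,x}$ this is $k_{N,x}$, and for $B_s$ it defines
$k_s$. Let $\bk_\la,\bk^0_\la\in\ran\Pi$ be the images of $k(\cdot,\la)$ and
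$k^0(\cdot,\la)$. The vectors $\sigma\bk_\la$ and $\bk_\la^0$ both represent
evaluation at $\la$ on $\ran\Pi$. Hence $(1+\Pi\ep\Pi)\bk_\la=\bk^0_\la$, that is,
\begin{equation}\label{R}
\bk_\la=R\,\bk_\la^0,\qquad k(\la,\mu)=\langle\bk^0_\la,R\,\bk^0_\mu\rangle,
\qquad R=(1+\Pi\ep\Pi)^{-1}.
\end{equation}
The spectrum of $R$ lies between $1$ and $1/\sigma_0$. The matrix
$\sqrt{\om_m\om_n}\,k(m,n)$ is the orthogonal projection onto
$\sigma^{1/2}\ran\Pi$, so
\begin{equation}\label{bound}
|k(m,n)|\le(\om_m\om_n)^{-1/2}.
\end{equation}
We shall often use the following standard fact \cite{Simon}. If orthogonal
projections converge strongly, then the compressions of a fixed
Hilbert--Schmidt (or trace class) operator converge in Hilbert--Schmidt (or
trace) norm.

\begin{lemma}\label{lconv}
In the limit (\ref{wl}), with $s\ge0$, we have $\Pi_{N,x}\to\Pi_s$ strongly and
$k_{N,x}\to k_s$ pointwise on $\mathbb R^2$. Locally uniformly on $\mathbb C^2$,
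\begin{equation}\label{Ks}
\K_{N,\tau}(u_1,u_2)\to\K_s(u_1,u_2)\equiv
\sum_{m,n\ge0}k_s(m,n)\frac{u_1^mu_2^{*n}}{m!\,n!}.
\end{equation}
\end{lemma}

\begin{proof}
The $j$-th term of the series for $M_n(\la)$ contains the factor
$n(n-1)\cdots(n-j+1)(1/x-1)^j$. For large $N$ and all $n<N$ it is at most
$(s+1)^j$, and for fixed $j$ it differs from $(n(1-x))^j$ by $o(1)$. So
$M_n(\la)-{}_1F_1(-\la;\beta;n(1-x))\to0$ uniformly in $n<N$. Since
$\sum_{n<M}\om^0_n\sim M^\beta/\beta$, the measures
$(1-x)^\beta\sum_{n<N}\om^0_nx^n\delta_{n(1-x)}$ converge weakly to
$t^ae^{-t}dt$ on $[0,s]$. By (\ref{Meix}), $k^0_{N,x}\to k^0_s$ pointwise.

It follows that $\Pi_{N,x}\to\Pi_s$ weakly, and hence strongly, because the limit
is a projection. The components of $\bk^0_\la$ converge and so does its squared
norm $k^0(\la,\la)$, so $\bk_\la^0$ converges in $\ell^2$. Finally $R$ converges
in norm. Now (\ref{R}) gives $k_{N,x}\to k_s$, and (\ref{bound}) lets us pass to
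the limit in (\ref{Kk}).
\end{proof}

As $s\to0$ we have $R\to1$ in norm. Therefore, for all $\la$ and $\mu$,
\begin{equation}\label{small}
k_s(\la,\mu)\sim k_s^0(\la,\mu)\sim\frac{s^\beta}{\beta\,\Gamma(\beta)^2}
\qquad(s\to0).
\end{equation}

\subsection{Dependence on the non-Hermiticity parameter}\label{dep}

Let $d_m=\om_m-\om^0_m=\ep_m\om_m^0$. With all functions evaluated at $s>0$,
define
\begin{equation}\label{phi}
\vp_\la=\psi_\la-\sum_md_m\,k_s(\la,m)\psi_m,\qquad
\chi_\la=\psi'_\la-\sum_md_m\,k_s(\la,m)\psi'_m .
\end{equation}
The sums are the scalar products of $\bk_\la$ with $(\ep_m\ell_m)$ and
$(\ep_m\ell'_m)$. Both sequences are $O(m^{-3/4})$ by (\ref{Fejer}), and
$\|\bk_\la\|$ is locally bounded in $s$. So the sums converge absolutely and
locally uniformly.

\begin{lemma}\label{lGL}
The functions $\vp_\la$ are continuously differentiable on $(0,\infty)$, and
\begin{gather}
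\partial_sk_s(\la,\mu)=\vp_\la\vp_\mu,\label{dk}\\
(\la-\mu)k_s(\la,\mu)=s\,(\vp_\la\chi_\mu-\chi_\la\vp_\mu)
=s\,(\vp_\la\vp_\mu'-\vp_\la'\vp_\mu).\label{CD}
\end{gather}
\end{lemma}

\begin{proof}
Write $\ep=\kappa\eta^2$, with $\kappa=\pm1$ and $\eta\ge0$ diagonal, and put
\[
A=\eta\Pi_s\eta,\qquad \bv=(\eta_m\ell_m(s))_m,\qquad
\bq_\la=\eta\bk^0_\la,\qquad \br_\la=\eta\bk_\la .
\]
By (\ref{Fejer}), $\bv$ is a continuous function of $s$ with values in $\ell^2$.
Hence $A$ and $\bq_\la$ are continuously differentiable, with
$A'=\bv\otimes\bv$ and $\bq_\la'=\psi_\la\bv$. Also
$1+\kappa A\ge\min(1,\sigma_0)$. The relation $\bk_\la+\Pi_s\ep\bk_\la=\bk^0_\la$
gives
\begin{equation}\label{res}
\br_\la=(1+\kappa A)^{-1}\bq_\la,\qquad
k_s(\la,\mu)+\sum_md_m\,k_s(\la,m)k^0_s(m,\mu)=k^0_s(\la,\mu).
\end{equation}
The last sum is $\kappa\langle\br_\la,\bq_\mu\rangle$, and
$\vp_\la=\psi_\la-\kappa\langle\bv,\br_\la\rangle$. Differentiating, we find
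$\br_\la'=\vp_\la(1+\kappa A)^{-1}\bv$ and
\[
\partial_sk_s(\la,\mu)=\psi_\la\psi_\mu-\kappa\vp_\la\langle\bv,\br_\mu\rangle
-\kappa\psi_\mu\langle\br_\la,\bv\rangle=\vp_\la\vp_\mu .
\]
Next differentiate the series $\langle\bv,\br_\la\rangle$ term by term. One part
is the series in $\chi_\la$. The other is $\langle\bv,\br_\la'\rangle$, which also
converges locally uniformly, as the components of $\bv$ are $O(m^{-3/4})$. Thus
$\vp_\la\in C^1$ and
\begin{equation}\label{h}
\vp_\la'=\chi_\la-h\vp_\la,\qquad
h(s)\equiv\kappa\langle\bv,(1+\kappa A)^{-1}\bv\rangle .
\end{equation}
This proves the second equality in (\ref{CD}).

For the first, fix $s$ and $\la$ and let $X(\mu)=(\la-\mu)k_s(\la,\mu)$. Since
$m\ep_m$ is bounded, the sequence $\ep_mX(m)$ is square summable with weight
$\om^0$. Its orthogonal projection onto $B_s$ for this weight is
$V(\mu)=\sum_md_mX(m)k^0_s(m,\mu)$. Multiply the second equation of (\ref{res})
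by $\la-\mu$, write $\la-\mu=(\la-m)+(m-\mu)$ in the sum, and use (\ref{CD0}).
This gives
\[
X(\mu)+V(\mu)=U(\mu)\equiv s\,(\vp_\la\psi_\mu'-\chi_\la\psi_\mu).
\]
As $k_s(\cdot,\mu)\in B_s$, the projection property says that
$\sum d_mX(m)k_s(m,\mu)=\sum\om^0_mV(m)k_s(m,\mu)$. Therefore
\[
\sum_md_mU(m)k_s(m,\mu)=\sum_m(\om_m^0+d_m)V(m)k_s(m,\mu)=V(\mu).
\]
So $X(\mu)=U(\mu)-\sum d_mU(m)k_s(m,\mu)$, which is
$s(\vp_\la\chi_\mu-\chi_\la\vp_\mu)$ by (\ref{phi}).
\end{proof}

\subsection{The Painlev\'e equation}

We now write $t$ for $s$ and set $G(t)=k_t(0,0)>0$. The identity (\ref{shiftN})
passes to the limit. Together with its derivative it reads
\begin{equation}\label{shift}
k_t(\la_1,\la_2)=e^tG,\qquad \vp_{\la_1}\vp_{\la_2}=e^t(G+\vp_0^2)>0 .
\end{equation}
In particular $\vp_{\la_1}$ has no zeros.

Neither has $\vp_0$. Indeed, (\ref{posN}), applied to two values of $N$ at the
same $x$, shows that $k_t(\la_1,0)$ is nondecreasing in $t$. It also shows that
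$k_t(\la_1,0)\ge G>0$. So $\vp_{\la_1}\vp_0\ge0$, and $\vp_0$ does not change
sign. At a zero we would thus have $\vp_0=\vp_0'=0$, and (\ref{CD}) would give
$k_t(\la_1,0)=0$, a contradiction.

We may therefore define
\begin{equation}\label{defs}
g=G'=\vp_0^2>0,\qquad f_\la=\frac{\vp_\la}{\vp_0},\qquad
y=\frac{G'}{G+G'}\in(0,1),\qquad Y=\frac{G'}{G}=\frac y{1-y}.
\end{equation}
Equations (\ref{dk}), (\ref{CD}) and (\ref{small}) give
\begin{equation}\label{string}
t\,g\,f_\la'=-\la\,k_t(\la,0)=-\la\int_0^tdr\ g(r)f_\la(r).
\end{equation}
Since $g\in C^1$, we get $f_\la\in C^2$ and
\begin{equation}\label{SL}
f_\la''+Lf_\la'=-\frac\la tf_\la,\qquad
L=\frac{(tg)'}{tg}=\frac1t+\frac{y}{1-y}+\frac{y'}{y(1-y)} .
\end{equation}
By (\ref{shift}), $f_{\la_1}f_{\la_2}=e^t/y$, so $y\in C^2$. Let
$\delta_\pm=f_{\la_1}'/f_{\la_1}\pm f_{\la_2}'/f_{\la_2}$. The product formula
determines $\delta_+$, while (\ref{CD}) at $(\la_1,\la_2)$ and (\ref{shift})
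determine $\delta_-$:
\[
\delta_+=1-\frac{y'}y,\qquad \delta_-=\frac{\nu(1-y)}t .
\]
Dividing (\ref{SL}) by $f_\la$ and adding the equations for $\la_1$ and $\la_2$
gives
\[
\delta_+'+\tfrac12(\delta_+^2+\delta_-^2)+L\,\delta_+=\frac{a+2}t .
\]
Every term is now expressed through $y$. Solving for $y''$ we obtain
\begin{equation}\label{PV}
y''=\Big(\frac1{2y}+\frac1{y-1}\Big)y'^2-\frac{y'}t
+\frac{\nu^2}2\,\frac{y(y-1)^2}{t^2}-(a+1)\frac yt-\frac{y(y+1)}{2(y-1)} .
\end{equation}
This is Painlev\'e V in standard form, with parameters
$(\nu^2/2,\,0,\,-a-1,\,-1/2)$. In particular $y$ and $g$ are smooth.

\subsection{Boundary conditions}\label{bc}

\paragraph{Large $t$.}
Let $\Pi^\perp=1-\Pi_t$. The orthogonal complement of $\sigma^{1/2}\ran\Pi_t$ is
$\sigma^{-1/2}\ran\Pi^\perp$, and the projection onto it is
\[
\sigma^{-1/2}\Pi^\perp\big(1+\Pi^\perp(\sigma^{-1}-1)\Pi^\perp\big)^{-1}
\Pi^\perp\sigma^{-1/2}.
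\]
Its $(0,0)$ entry is $1-\om_0G(t)$. The inverse in the middle tends to $1$ in
norm, because $\Pi^\perp\to0$ strongly. Hence
$1-\om_0G(t)\sim\sigma_0^{-1}\int_t^\infty\ell_0^2\sim t^ae^{-t}/\om_0$, and so
\begin{equation}\label{tail}
G(t)=\frac1{\om_0}\exp\Big[-\int_t^\infty Y\Big],\qquad
\int_t^\infty Y\sim\frac{t^ae^{-t}}{\om_0}.
\end{equation}

To get pointwise asymptotics put $y=\tanh^2\vt$ with $\vt>0$, so that
$Y=\sinh^2\vt$. Equation (\ref{PV}) becomes
\begin{equation}\label{sinh}
(t\vt')'=F(t,\vt)\equiv\frac{\nu^2}{4t}\frac{\sinh\vt}{\cosh^3\vt}
-\frac{a+1}4\sinh2\vt+\frac t{16}\sinh4\vt .
\end{equation}
The right side is positive for $t>2(a+1)$, so $\vt$ is eventually monotone. By
(\ref{tail}) it decreases, and $Y(t)\le\int_{t-1}^\infty Y=O(t^ae^{-t})$. Thus
$\vt=E\zeta$, where $E=t^{a/2}e^{-t/2}$ and $\zeta$ is bounded for large $t$. As
$(tE')'=QE$,
\[
(tE^2\zeta')'=E^2\,\mathcal N(t,\zeta),\qquad
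\mathcal N(t,\zeta)=E^{-1}F(t,E\zeta)-Q\zeta .
\]
Here $\mathcal N(t,0)=0$, and
$\partial_\zeta\mathcal N=-bc/t+O(tE^2)=O(1/t)$ for bounded $\zeta$. For any
bounded solution $tE^2\zeta'$ therefore has a limit, and boundedness forces this
limit to be zero. Hence
\begin{equation}\label{zeta}
\zeta'(t)=-t^{-a-1}e^t\int_t^\infty dr\ r^ae^{-r}\mathcal N(r,\zeta(r))
=O(t^{-2}).
\end{equation}
So $\zeta$ converges, and (\ref{tail}) identifies the limit as $\om_0^{-1/2}$.
This proves
\begin{equation}\label{yinf}
y(t)\sim\frac{t^ae^{-t}}{\Gamma(b+1)\Gamma(c+1)}\qquad(t\to\infty).
\end{equation}
If $\zeta_1$ and $\zeta_2$ come from two solutions with this behavior, then
(\ref{zeta}) gives
$\sup_{t\ge T}|\zeta_1-\zeta_2|\le(C/T)\sup_{t\ge T}|\zeta_1-\zeta_2|$. So they
agree for large $t$, and then everywhere, by uniqueness for the initial value
problem of (\ref{sinh}).

\paragraph{Small $t$.}
By (\ref{string}) and (\ref{small}), $f_\la'=-\la(1+o(1))/(tY)$ as $t\to0$. The
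function $f_{\la_1}$ is positive and increasing, so its derivative is integrable
at $0$. Hence $1/(tY)$ is integrable at $0$, and every $f_\la$ has a finite limit
there. The limit is $1$, since $\int_0^tgf_\la/\int_0^tg\to1$ by (\ref{small}).
Integrating (\ref{string}) and iterating, we obtain
\begin{equation}\label{f}
f_\la(t)=\sum_{j\ge0}(-\la)^jS_j(t),\qquad S_0=1,\qquad
S_{j+1}(t)=\int_0^t\frac{dr}{r\,g(r)}\int_0^rdp\ g(p)S_j(p).
\end{equation}
Indeed $S_1=\int_0^tdr/(rY)$ is finite, the $S_j$ are nondecreasing, and
$S_{j+1}'\le S_jS_1'$. So $S_j\le S_1^j/j!$, which controls both the series and
the remainder of the iteration. It also gives $|f_m(t)|\le e^{mS_1(t)}$.

\subsection{The correlation functions}\label{result}

We insert $k_s(m,n)=\int_0^sgf_mf_n$ into (\ref{Ks}). The last bound allows us to
sum under the integral. This completes the proof of our main result.

\begin{theorem}\label{thweak}
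Assume (\ref{par}). The Painlev\'e V equation (\ref{PV}) has exactly one solution
$y:(0,\infty)\to(0,1)$ with the behavior (\ref{yinf}). Put $Y=y/(1-y)$ and
\[
g(t)=\frac{Y(t)}{\Gamma(b+1)\Gamma(c+1)}\exp\Big[-\int_t^\infty dr\,Y(r)\Big],
\qquad \Phi(t,u)=\sum_{m\ge0}f_m(t)\frac{u^m}{m!},
\]
where $f_m$ is the solution (\ref{f}) of $(tgf_m')'=-mgf_m$. If $N\to\infty$ and
$N(1-\tau^2)\to s\in(0,\infty)$, then locally uniformly on $\mathbb C^2$
\begin{equation}\label{main}
\K_{N,\tau}(u_1,u_2)\ \to\
\K_s(u_1,u_2)=\int_0^sdt\ g(t)\,\Phi(t,u_1)\,\Phi(t,u_2^*).
\end{equation}
All correlation functions (\ref{rho}) converge accordingly.
\end{theorem}

As a check, let $bc=0$. Then $\vp_\la=\psi_\la$ and
$g=t^ae^{-t}/\Gamma(a+1)^2$, and $Y$ solves the Riccati equation
$Y'=Y(a/t-1-Y)$. Moreover $\Phi=e^u\,{}_0F_1(;a+1;-tu)$, so we recover Osborn's
kernel
\begin{equation}\label{K0}
\K^0_s(u_1,u_2)=\frac{e^{u_1+u_2^*}}{u_1^{a/2}(u_2^*)^{a/2}}
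\int_0^sdt\ e^{-t}J_a(2\sqrt{tu_1})\,J_a\big(2\sqrt{tu_2^*}\big).
\end{equation}

We return to the model (\ref{Ak}). Write $\K_s^{[a]}$ for the kernel at
$\nu=\frac12$, and let
\[
u_j=\frac{\xi_j^2}{2\al^2},\qquad
W_a(\xi)=\frac{2\,|\xi|^{2a+1}e^{-|\xi|^2/\al^2}}{\sqrt\pi\,(2\al^2)^{a+3/2}} .
\]
The image of $W_a(\xi)d^2\xi$ under $\xi\mapsto u$ is $w_0(u)d^2u$.

\begin{corollary}\label{corAk}
Let $a>-1$ and $N(1-\tau^2)\to\al^2\in(0,\infty)$. The $k$-point function of the
points $\xi_j=Nz_j$ in the model (\ref{Ak}) converges, for nonzero arguments, to
\begin{equation}\label{rhoS}
\prod_{l=1}^kW_a(\xi_l)\ \det_{1\le i,j\le k}\K^{[a]}_{\al^2}(u_i,u_j).
\end{equation}
The weak limit stated in \cite{A02} is (\ref{rhoS}) with $\K^0_{\al^2}$ in place
of $\K^{[a]}_{\al^2}$. At every $\xi\neq0$ the true density is strictly larger
than the stated one if $|a|>\frac12$, and strictly smaller if $|a|<\frac12$.
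Their ratio lies between $1$ and $1/\sigma_0$.
\end{corollary}

\begin{proof}
The first two statements follow from (\ref{sub}), (\ref{main}) and (\ref{K0}).
Let $\mathbf e(u)$ have the components $u^m/(m!\sqrt{\om^0_m})$. By (\ref{R}),
now with the complex scalar product,
\begin{equation}\label{KR}
\K_s(u_1,u_2)=\langle R\,\Pi_s\mathbf e(u_1),\Pi_s\mathbf e(u_2)\rangle,
\end{equation}
and $\K^0_s$ is the same expression without $R$. We have $\K_s^0(u,u)>0$, since
the corresponding $\Phi$ equals $e^u$ at $t=0$. For $bc\ne0$ the quadratic form
of $\Pi_s\ep\Pi_s$ has strictly the sign of $-bc$ on $\ran\Pi_s$, so that of
$R-1$ has strictly the sign of $bc=(a^2-\frac14)/4$. The bound on the ratio is
the bound on the spectrum of $R$.
\end{proof}

\begin{corollary}\label{corGin}
Let $\gamma>-\frac12$, and replace $\Delta_N(z^2)$ by $\Delta_N(z)$ and
$|z_j|^{2a+1}$ by $|z_j|^{2\gamma}$ in (\ref{Ak}). If
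$N(1-\tau^2)\to\al^2\in(0,\infty)$, the $k$-point function of the points
$\xi_j=Nz_j$ converges, for nonzero arguments, to
\[
\prod_{l=1}^kW_{\gamma-\frac12}(\xi_l)\ \det_{1\le i,j\le k}
\Big[\K^{[\gamma-\frac12]}_{\al^2/2}(u_i,u_j)
+\frac{\xi_i\xi_j^*}{2\al^2}\,\K^{[\gamma+\frac12]}_{\al^2/2}(u_i,u_j)\Big].
\]
\end{corollary}

\begin{proof}
The weight is even, so even and odd polynomials are orthogonal to each other.
Under (\ref{sub}) the $\lceil N/2\rceil$ even orthogonal polynomials become those
of (\ref{Z}) with $\nu=\frac12$ and $a=\gamma-\frac12$. The $\lfloor N/2\rfloor$
odd ones, divided by $z$, become those with $a=\gamma+\frac12$. Apply
Theorem \ref{thweak} to both families with $s=\al^2/2$, and use
$W_{a+1}=|\xi|^2W_a/(2\al^2)$.
\end{proof}

Finally consider the Hermitian limit. By (\ref{KR}),
\[
|\K_s(u_1,u_2)-\K^0_s(u_1,u_2)|\le\|R-1\|\,
\big[\K^0_s(u_1,u_1)\,\K_s^0(u_2,u_2)\big]^{1/2}
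\]
on all of $\mathbb C^2$, and $\|R-1\|\to0$ as $s\to0$. The limit $\al\to0$ of
(\ref{rhoS}) is therefore the one computed in \cite{A02}, namely that of the
chiral Gaussian Unitary Ensemble.

\section{The strong non-Hermiticity limit}\label{strong}

Now let $N(1-\tau^2)\to\infty$. This includes fixed $\tau$ and all intermediate
scales. By (\ref{Meix}),
\begin{equation}\label{pi}
(\Pi_{N,x})_{mm}=\sum_{n<N}\pi_{nm},\qquad
\pi_{nm}=\frac{(1-x)^\beta}{\Gamma(\beta)^2}\,\om^0_n\om^0_m\,x^{n+m}M_n(m)^2 .
\end{equation}
Since $M_n(m)=M_m(n)$, the array $\pi_{nm}$ is symmetric. For fixed $m$ it is thus
a probability distribution in $n$. Its mean is the diagonal recurrence
coefficient $(m+(m+\beta)x)/(1-x)$ of the Meixner polynomials. Markov's
inequality gives
\begin{equation}\label{Markov}
0\le1-(\Pi_{N,x})_{mm}\le\frac{2m+\beta}{N(1-x)} .
\end{equation}
Hence $\Pi_{N,x}\to1$ strongly, $R\to\sigma^{-1}$ in norm, and
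$k_{N,x}(m,n)\to\delta_{mn}/\om_m$. The same holds for $\Pi_s$ and $k_s$ as
$s\to\infty$. By (\ref{bound}) we may pass to the limit in (\ref{Kk}) and
(\ref{Ks}). At $\tau=0$ the kernel is just a partial sum of the series below. We
arrive at

\begin{theorem}\label{thstrong}
Assume (\ref{par}). Both $\K_{N,\tau}$ as $N(1-\tau^2)\to\infty$ and $\K_s$ as
$s\to\infty$ converge locally uniformly to
\[
\K_\infty(u_1,u_2)=\sum_{m\ge0}\frac{(u_1u_2^*)^m}{\Gamma(m+b+1)\Gamma(m+c+1)} .
\]
\end{theorem}

For $bc=0$ this is the $I$-Bessel kernel. For $\nu=\frac12$ it is the
Mittag-Leffler function
\[
\frac{2^{a+1/2}}{\sqrt\pi}\sum_{m\ge0}\frac{(4u_1u_2^*)^m}{\Gamma(2m+a+\frac32)}.
\]
At fixed $\tau$ kernels of this type are known from \cite{AKS}. The point here is
that the Painlev\'e kernel interpolates between them and the Hermitian limit. As
an example take the quenched case $a=0$ of (\ref{Ak}). The ratio of the true
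density to that of \cite{A02} at $\xi\to0$ tends to $1$ as $\al\to0$, and to
$1/\sigma_0=2\sqrt2/\pi\approx0.90$ as $\al\to\infty$.

\section{The partition function}\label{partition}

Writing $D_N$ in the basis of orthonormal Meixner polynomials gives
\[
\frac{Z_N(\tau)}{Z_N^0(\tau)}=\det(1+\Pi_{N,x}\,\ep\,\Pi_{N,x}).
\]
We compare this with $\T(s)\equiv\det(1+\Pi_s\ep\Pi_s)$. Since $\ep$ is not of
trace class when $bc\neq0$, we first compute the contribution of its leading
part. Let $\Lambda$ be the diagonal operator with entries $1/(m+\beta)$.

\begin{lemma}\label{ltr}
Let $\Xi_\beta$ and $\Xi_N$ be independent gamma variables with shapes $\beta$
and $N$ and unit scale. Then
\[
\tr\Lambda\Pi_s=\mathbb E\log\Big(1+\frac s{\Xi_\beta}\Big),\qquad
\tr\Lambda\Pi_{N,x}=\mathbb E\log\Big(1+\frac{(1-x)\,\Xi_N}{\Xi_\beta}\Big),
\]
where $\tr\Lambda\Pi$ stands for $\tr\Pi\Lambda\Pi=\sum_m\Pi_{mm}/(m+\beta)$.
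\end{lemma}

\begin{proof}
We have $\int_t^\infty e^{-p}L_m^{a+1}(p)dp=e^{-t}L^a_m(t)$. So the function
$p\mapsto t^{a/2}e^{t/2}p^{-\beta/2}e^{-p/2}\,1_{p>t}$ has the coefficients
$\ell_m(t)/\sqrt{m+\beta}$ in the Laguerre basis of index $a+1$. By Parseval's
identity,
\[
\sum_m\frac{\ell_m(t)^2}{m+\beta}=t^ae^t\int_t^\infty dp\ p^{-\beta}e^{-p}
=\int_0^\infty\frac{e^{-tr}\,dr}{(1+r)^\beta}=\mathbb E\,\frac1{t+\Xi_\beta}.
\]
Integration over $(0,s)$ gives the first formula.

In $\sum_m\pi_{nm}/(m+\beta)$, orthogonality lets us replace one factor $M_n(m)$
by $M_n(-\beta)=x^{-n}$. We then use $1/(m+\beta)=\int_0^1r^{m+a}dr$ and the
generating function
$\sum_m\om^0_m(xr)^mM_n(m)=\Gamma(\beta)(1-r)^n(1-xr)^{-n-\beta}$. After the
substitution $p=(1-x)r/(1-xr)$ this gives
\[
\sum_m\frac{\pi_{nm}}{m+\beta}=\frac{\om^0_n}{\Gamma(\beta)}
\int_0^1p^\beta(1-p)^n\,\frac{(1-x)\,dp}{p\,(1-x+xp)} .
\]
The negative binomial sum $\sum_{n<N}\om^0_np^\beta(1-p)^n/\Gamma(\beta)$ is the
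probability that the beta variable $\mathsf B=\Xi_\beta/(\Xi_\beta+\Xi_N)$ is at
most $p$. Finally,
\[
\int_{\mathsf B}^1\frac{(1-x)\,dp}{p\,(1-x+xp)}
=\log\Big(1+(1-x)\frac{1-\mathsf B}{\mathsf B}\Big),
\]
which gives the second formula.
\end{proof}

In particular $\Pi_s\ep\Pi_s$ is of trace class. So $\T(s)$ is defined and
positive, and $\T(s)\to1$ as $s\to0$.

\paragraph{Uniform comparison.}
By (\ref{sigma}), $\ep=-bc\,\Lambda+\ep_1$ with $\ep_1$ of trace class. In terms
of the regularized determinant $\det_2$, which is continuous in the
Hilbert--Schmidt norm \cite{Simon},
\begin{equation}\label{det2}
\det(1+\Pi\ep\Pi)={\det}_2(1+\Pi\ep\Pi)\ e^{\tr\ep_1\Pi}\ e^{-bc\,\tr\Lambda\Pi}.
\end{equation}
Take any sequence $x=x_N\in(0,1)$ and put $s_N=N(1-x)$. Passing to a subsequence,
we may assume $s_N\to s\in[0,\infty]$. By Lemma \ref{lconv} and (\ref{Markov}),
both $\Pi_{N,x}$ and $\Pi_{s_N}$ tend strongly to $\Pi_s$. So the first two
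factors in (\ref{det2}) have the same nonzero limits for both. The function
$z\mapsto\log(1+e^z)$ has Lipschitz constant one, so Lemma \ref{ltr} gives
\[
|\tr\Lambda\Pi_{N,x}-\tr\Lambda\Pi_{s_N}|\le\mathbb E\,|\log(\Xi_N/N)|\to0 .
\]
Hence $Z_N/(Z_N^0\,\T(s_N))\to1$ uniformly in $\tau\in(0,1)$. By continuity at
fixed $N$ this includes $\tau=0$.

\paragraph{The constant at infinity.}
By Lemma \ref{ltr}, $\tr\Lambda\Pi_s-\log s$ converges as $s\to\infty$. By
(\ref{det2}), $s^{bc}\T(s)$ then has a positive limit $C_{b,c}$. We read it off at
$\tau=0$, where $s_N=N$ and $Z_N/Z^0_N=\prod_{m<N}\sigma_m$. In terms of the Barnes
function $G_B$,
\[
\prod_{m<N}\sigma_m=\frac{G_B(1+a)}{G_B(1+b)G_B(1+c)}\cdot
\frac{G_B(N+1+b)\,G_B(N+1+c)}{G_B(N+1)\,G_B(N+1+a)} .
\]
The second fraction is asymptotic to $N^{-bc}$, so $C_{b,c}$ is the first.

\paragraph{Expression through the Painlev\'e function.}
In the notation of Section \ref{dep} we have $\T=\det(1+\kappa A)$ and
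$A'=\bv\otimes\bv$. Hence $(\log\T)'$ is the function $h$ of (\ref{h}).

Suppose for the moment that $\ep_m$ is replaced by $0$ for $m>M$. Lemma \ref{lGL}
and its proof remain valid, and all sums are finite. The components of
$(1+\kappa A)^{-1}\bv$ are $\eta_m\sqrt{\om_m^0}\,\vp_m$, because
$\eta_m\sqrt{\om^0_m}\,\bq_m$ is the $m$-th column of $A$. So
$h=\sum d_m\vp_m\psi_m$. By the symmetry of $k_t$ we may put
$\Theta=\sum d_m\vp_m\psi_m'=\sum d_m\chi_m\psi_m$, and (\ref{h}) gives
$h'=2\Theta-h^2$. From (\ref{phi}), (\ref{Kum}), (\ref{dk}) and (\ref{CD}),
\[
(t\chi_0)'=Q\vp_0+\sum_md_m\,m\,k_t(0,m)\psi_m-t\Theta\vp_0
=(Q-2t\Theta)\vp_0+th\chi_0 .
\]
Eliminating $\Theta$ and $\chi_0$ leaves
\begin{equation}\label{hODE}
(t\vp_0'+2th\vp_0)'=(Q+h)\vp_0+2th\vp_0' .
\end{equation}
Now let $M\to\infty$. The truncated $\ep$ and $\eta$ converge in norm. The
truncated $\bv$ and $(\ep_m\ell_m')$ converge in $\ell^2$, locally uniformly in
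$t$. So $h$, $\vp_0$ and $\chi_0$, and with them $\vp_0'$, converge locally
uniformly. The integrated form of (\ref{hODE}) therefore holds without
truncation. Since $\vp_0$ is smooth and has no zeros, $h\in C^1$ and
\begin{equation}\label{h2}
-2th'-h=\frac{(t\vp_0')'}{\vp_0}-Q .
\end{equation}

Define
\begin{equation}\label{H}
H=\frac{t\,Y'^2}{4Y(1+Y)}+\frac{\nu^2}{4t(1+Y)}-\frac{a^2}{4t}+\frac{aY}2
-\frac{t\,Y(1+Y)}4 .
\end{equation}
In terms of $Y$, equation (\ref{sinh}) reads
\[
(tY')'=\frac t2\Big(\frac1Y+\frac1{1+Y}\Big)Y'^2+\frac{\nu^2Y}{2t(1+Y)}
+Y(1+Y)\Big(\frac t2(1+2Y)-a-1\Big).
\]
Using this and $2\vp_0'/\vp_0=Y'/Y+Y$, direct differentiation gives
\[
-2(tH)'=tY'+tY(1+Y)-aY=\frac{(t\vp_0')'}{\vp_0}-Q-H .
\]
So $H$ also solves (\ref{h2}), and $h-H=Ct^{-1/2}$ for a constant $C$. By
Section \ref{bc}, $\vt$ and $\vt'$ decay exponentially. The first term of
(\ref{H}) is $t\vt'^2$, so $H+bc/t$ decays exponentially too. As
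$\log\T(s)=O(\log s)$, we conclude that $C=0$. We have proved

\begin{theorem}\label{thZ}
Assume (\ref{par}). As $N\to\infty$, uniformly in $\tau\in[0,1)$,
\[
Z_N(\tau)=(1+o(1))\ \T\big(N(1-\tau^2)\big)\ (1-\tau^2)^{-N(N+a)}
\prod_{n<N}n!\,\Gamma(n+a+1).
\]
With $Y$ from Theorem \ref{thweak} and $H$ from (\ref{H}),
\[
\T(s)=\exp\int_0^sdt\,H(t)
=\frac{G_B(1+b+c)}{G_B(1+b)\,G_B(1+c)}\ s^{-bc}\,
\exp\Big[-\int_s^\infty dt\,\Big(H(t)+\frac{bc}t\Big)\Big].
\]
\end{theorem}

The case $b=c=1$ provides a check. It arises from $b=c=0$ by inserting $|u|^2$,
so its partition function equals $Z_{N+1}\K_{N+1,\tau}(0,0)$ of the latter model.
This gives $Z_N/Z_N^0=(1-x^{N+1})/((N+1)(1-x))$ and $\T(s)=(1-e^{-s})/s$, in
agreement with the power $s^{-1}$ and the constant $G_B(3)/G_B(2)^2=1$.

\section{Conclusions}\label{con}

For fixed $a>-1$ and $|\nu|<a+2$ we have solved the chiral model (\ref{Z}) at
finite $N$ and in the weak and strong limits at the origin. This includes the
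model of \cite{A02} on its whole parameter range. One solution of Painlev\'e V
determines the weak limit of all correlation functions and the uniform
asymptotics of the partition function. The Bessel kernel belongs to the lines
$\nu=\pm a$, which meet the model of \cite{A02} only at $a=\pm\frac12$.

We have not treated quark masses, or the range $a\le-1$, where the comparison with
the Meixner weight is not available. The real and quaternion versions of the
model with a non-integer number of flavors are also left open.

\begin{thebibliography}{99}
\bibitem{Gin} J. Ginibre, J. Math. Phys. 6 (1965) 440.
\bibitem{FKS} Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers, Phys. Lett. A 226
(1997) 46.
\bibitem{Steph} M.A. Stephanov, Phys. Rev. Lett. 76 (1996) 4472.
\bibitem{A02} G. Akemann, \emph{The solution of a chiral random matrix model with
complex eigenvalues}, J. Phys. A 36 (2003) 3363, hep-th/0204246.
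\bibitem{Osb} J.C. Osborn, \emph{Universal results from an alternate random matrix
model for QCD with a baryon chemical potential}, Phys. Rev. Lett. 93 (2004)
222001, hep-th/0403131.
\bibitem{A05} G. Akemann, \emph{The complex Laguerre symplectic ensemble of
non-Hermitian matrices}, Nucl. Phys. B 730 (2005) 253, hep-th/0507156.
\bibitem{AB} Y. Ameur and S.-S. Byun, \emph{Almost-Hermitian random matrices and
bandlimited point processes}, Anal. Math. Phys. 13 (2023) 52, arXiv:2101.03832
(section number as in the preprint).
\bibitem{BN} S.-S. Byun and K. Noda, \emph{Scaling limits of complex and
symplectic non-Hermitian Wishart ensembles}, arXiv:2402.18257.
\bibitem{A01} G. Akemann, Phys. Rev. D 64 (2001) 114021.
\bibitem{AV} G. Akemann and G. Vernizzi, Nucl. Phys. B 660 (2003) 532.
\bibitem{AOSV} G. Akemann, J.C. Osborn, K. Splittorff and J.J.M. Verbaarschot,
Nucl. Phys. B 712 (2005) 287.
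\bibitem{AKS} Y. Ameur, N.-G. Kang and S.-M. Seo, \emph{The random normal matrix
model: insertion of a point charge}, arXiv:1804.08587.
\bibitem{FVA} G. Filipuk and W. Van Assche, \emph{Discrete orthogonal polynomials
with hypergeometric weights and Painlev\'e VI}, SIGMA 14 (2018) 088,
arXiv:1804.02856.
\bibitem{BO} A. Borodin and G. Olshanski, \emph{The ASEP and determinantal point
processes}, Commun. Math. Phys. 353 (2017) 853.
\bibitem{GL} I.M. Gelfand and B.M. Levitan, Izv. Akad. Nauk SSSR Ser. Mat. 15
(1951) 309.
\bibitem{IIKS} A.R. Its, A.G. Izergin, V.E. Korepin and N.A. Slavnov, Int. J. Mod.
Phys. B 4 (1990) 1003.
\bibitem{VS} A.P. Veselov and A.B. Shabat, Funct. Anal. Appl. 27 (1993) 81.
\bibitem{Adler} V.E. Adler, Physica D 73 (1994) 335.
\bibitem{SV} K. Splittorff and J.J.M. Verbaarschot, Nucl. Phys. B 683 (2004) 467,
hep-th/0310271.
\bibitem{Kan} E. Kanzieper, \emph{Exact replica treatment of non-Hermitean complex
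random matrices}, cond-mat/0312006.
\bibitem{DS} A. Dea\~no and N. Simm, \emph{Characteristic polynomials of complex
random matrices and Painlev\'e transcendents}, Int. Math. Res. Not. (2022) 210.
\bibitem{BG} A.O. Barut and L. Girardello, Commun. Math. Phys. 21 (1971) 41.
\bibitem{KLS} R. Koekoek, P.A. Lesky and R.F. Swarttouw, \emph{Hypergeometric
Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., AMS, 1975.
\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed.,
AMS, 2005.
\end{thebibliography}

\end{document}
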